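# The Infinite-Population Model Does Not Determine the Steady State of a Simple Genetic Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vose proved, under regularity hypotheses, that a large genetic algorithm with independently sampled children settles at the fixed point of its infinite-population model having the "largest basin." We show that independence cannot be dropped. Choosing parents by stochastic universal sampling on a shuffled wheel, and keeping both children, leaves the infinite-population model unchanged. Yet the steady state then concentrates near the global optimum, for any mask-based crossover and any positive fitness function whose optimum exceeds all other values by a fixed factor. For strings of length $\ell$, it suffices that the mutation rate be at most a small multiple of $1/\ell$ and the population size at least a large multiple of $\ell\ln 2\ell$. On a needle function satisfying all of Vose's hypotheses, the two algorithms settle at different fixed points. On royal road functions, the ratio of their steady-state mean fitnesses can be arbitrarily large.

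**Keywords**

Markov chain, steady-state distribution, fixed point graph, stochastic universal sampling.

## 1. Introduction

Nix and Vose (1992) described the simple genetic algorithm (GA) as a Markov chain built from a single map $\mathcal G$, the infinite-population model. Vose (1995) went on to locate the steady state of that chain. Provided that $\mathcal G$ is hyperbolic and has a Lyapunov function, and that a certain spanning tree problem has a unique solution, a large population is found in the long run near one fixed point of $\mathcal G$. This point is computed from $\mathcal G$ alone and is interpreted as the one with the largest basin.

That theorem concerns algorithms whose children are independent: parents are chosen by separate spins of a roulette wheel, and one child of each mating is discarded. Many implementations instead keep both children and choose all parents with one spin, by the stochastic universal sampling of Baker (1987). Such choices are known to affect the rate of genetic drift (Rogers & Prügel-Bennett, 1999), but they do not affect $\mathcal G$. Does the same fixed point prevail when the population is large?

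This paper shows that it need not, however decisive the comparison of basins. There are three results.

- With universal sampling and both children kept, the steady state lies near the global optimum. This holds for any mask-based crossover and any fitness function whose optimum leads by a fixed factor, provided mutation is small enough and the population large enough (Theorem 3.5).
- For a needle function with uniform crossover, all of Vose's hypotheses can be verified. His theorem selects a fixed point at which the optimum is almost absent. It does so by an arbitrarily large margin, and the basin of that point fills almost the whole simplex. Universal sampling selects the other stable fixed point (Theorem 6.1).
- For royal road functions, at identical and suitably chosen parameters, universal sampling attains a fraction $1-\varepsilon$ of the optimal fitness in the steady state, while the roulette wheel attains at most $\varepsilon$. Populations of order $\ell\ln\ell$ suffice (Theorem 6.2).

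The cause is a conservation law that $\mathcal G$ records only on average. Near the optimum, universal sampling never selects an inferior member twice, and crossover with both children kept neither creates nor destroys bits. Every incorrect bit must therefore come from its own mutation. A roulette wheel, in contrast, can multiply one bad string by chance.

The closest earlier result is that of Cerf (2014, Theorem 3.6). For ranking selection, mutation rates of order $1/\ell$, and populations of order at least $\ell\ln\ell$, he shows that the steady state concentrates on populations containing an optimum. His theorem needs no fitness gap, but it requires that a rare best string leave on average more than one copy untouched by crossover and mutation. This restricts the crossover rate, and Cerf (2015) reports that most of the ranking results do not carry over to proportional selection. Other convergence theorems let the selection pressure become large (Cerf, 1998; de Silva & Suzuki, 2005). In Theorem 3.5 selection is proportional and fixed, the leading factor may be any number above 1, and crossover may be applied to every pair.

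Two qualifications are needed. The results concern the steady state, which may take exponentially long to reach. Also, no attempt has been made to obtain good constants.

## 2. Three Algorithms with One Heuristic

This section defines the algorithms to be compared and recalls the theorem whose limits are at issue.

Let $\Omega=\{0,1\}^\ell$, let $\Lambda$ be the simplex of probability vectors on $\Omega$, and let $\mathbf e_z$ be its vertex at $z$. A population of even size $r$ is identified with its vector of proportions $x\in\Lambda$. For a positive fitness function $f$, put

$$\bar f(x)=\sum_z f(z)x_z,\qquad \mathcal F(x)_z=f(z)x_z/\bar f(x).$$

In *crossover*, two parents exchange their bits on a set of positions (the mask) drawn from an arbitrary fixed distribution. Crossover is *uniform* if all masks are equally likely. *Mutation* then flips each bit independently with probability $u$. Throughout,

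$$c=\ell u\in(0,1/2],\qquad \beta=1-2u .$$

Thus a string escapes mutation with probability at least $1/2$. Let $\mathcal M(x)$ be the distribution of either child when the parents are independent samples from $x$. The *heuristic* is $\mathcal G=\mathcal M\circ\mathcal F$.

The next generation $\tau(x)$ is formed in one of three ways.

- Algorithm $\mathsf R_1$ draws $r$ pairs of parents independently from $\mathcal F(x)$ and keeps one child of each pair.
- Algorithm $\mathsf R_2$ draws $r/2$ such pairs and keeps both children.
- Algorithm $\mathsf U$ places the members along $[0,r)$ in uniformly random order, member $z$ occupying a half-open interval of length $f(z)/\bar f(x)$. It draws $V$ uniformly from $[0,1)$ and selects each member once for every *pointer* $V,V+1,\dots,V+r-1$ in its interval. The selected strings are paired uniformly at random, and both children of each pair are kept.

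Each is an ergodic Markov chain, whose steady-state distribution is denoted by $\pi$. The following auxiliary fact, proved in the Appendix, says that all three have the same infinite-population model.

**LEMMA 2.1:** *For each algorithm, $\max_x \mathrm E\|\tau(x)-\mathcal G(x)\|^2\to0$ as $r\to\infty$, the other parameters being fixed.*

As in Nix and Vose (1992), it follows that every limit point of $\pi$ as $r\to\infty$ is $\mathcal G$-invariant. If all orbits of $\mathcal G$ converge, such a limit is supported on fixed points.

Following Vose (1995), call $\mathcal G$ *normal* if all its orbits converge, its differential at each fixed point has no eigenvalue of modulus 1, and some continuous (Lyapunov) function is strictly increased by $\mathcal G$ at every nonfixed point. A fixed point is *stable* if all eigenvalues lie inside the unit circle. A step from $x$ to $x'$ has cost

$$\alpha_{x,x'}=\sum_z x'_z\ln\frac{x'_z}{\mathcal G(x)_z},$$

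and $\rho_{\omega,\omega'}$ is the infimum of the total cost of finite paths from $\omega$ to $\omega'$. These numbers weight the complete directed graph on the stable fixed points, whose spanning intrees are called *tributaries*.

Vose's Theorem 6.3, applied to $\mathsf R_1$, states that if $\mathcal G$ is normal and the minimum cost tributary is unique, then $\pi$ converges as $r\to\infty$ to point mass at its root.

Steady states will be located here by comparing entrance and exit probabilities, a standard device (see Ellison, 2000; Cerf, 2014).

**LEMMA 2.2:** *Let $A\subset B$ be sets of states of a finite ergodic chain. Suppose that from every state, $A$ is visited within $T_0$ steps with probability at least $p$. Suppose also that, for some $T\ge1$ and from every state of $A$, the chain stays in $B$ for $T$ steps and ends in $A$ with probability at least $1-q$. Then for every positive integer $N$,*

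$$1-\pi(B)\le \frac{T_0}{pN}+Nq .$$

PROOF: Start the chain from $\pi$. The expected time to visit $A$ is at most $T_0/p$, so a visit occurs by time $N$ except with probability $T_0/(pN)$. The next $N$ blocks of $T$ steps all stay in $B$ except with probability $Nq$. Outside these two events, the state at time $N$ is in $B$. □

## 3. Universal Sampling

This section bounds from below the time for which $\mathsf U$ retains the optimum, and deduces the location of its steady state.

Say that $f$ has *gap* $\sigma>1$ if one string is at least $\sigma$ times as fit as every other. After relabeling bit values, this string is $0$, and the incorrect bits are the ones. Put

$$w=\frac{1-1/\sigma}{2},\qquad \mu=\frac w4e^{-2/w},$$

and fix $0<\delta\le\mu/2$. Constants in this section depend only on $\sigma$ and $\delta$.

Let $B$ be the set of populations containing at most $\delta r$ ones in total, and let $A$ be the set of those containing at most $\delta r/2$. Call a population *good* if at most $\delta r$ of its members are nonzero. Every population in $B$ is good.

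The selections made by universal sampling are dependent, and for a fixed order they need not be negatively associated (Gerber, Chopin, & Whiteley, 2019). The random order provides a substitute.

**LEMMA 3.1:** *Selection from a good population has the following properties.*

1. *No nonzero member is selected twice.*
2. *Any $n$ specified nonzero members are all selected with probability at most $r(r+1)(1-\mu)^n$.*
3. *With probability at least $2^{-r}$, at most $1/w$ nonzero members are selected.*

PROOF: We may suppose that there are $q\ge1$ nonzero members. Let $p=q/r$. Each has length at most $(1-2w)/(1-\delta)\le1-w$, which proves the first assertion. Each zero member has length $1+\eta$, where $wq\le(r-q)\eta\le q$ because the lengths sum to $r$. Hence

$$\frac{wp}{1-p}\le\eta\le2p\le w .$$

Let the *phase* at a point be its distance to the next pointer, a number in $[0,1)$. A zero member decreases the phase by $\eta$ modulo 1. A nonzero member is missed if it starts at a phase in $[1-w,1)$.

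Condition on $V$ and on the relative order of the nonzero members. The $\binom rq$ ways to put the zero members into the $q+1$ gaps are equally likely. Equivalently, the gap sizes are independent with $\mathrm{Prob}\{g=j\}=p(1-p)^j$, conditioned on summing to $r-q$. Since $q$ is a mode of the binomial distribution with parameters $r$ and $p$, the conditioning event has probability

$$\binom rq p^{q+1}(1-p)^{r-q}\ge\frac p{r+1}\ge\frac1{r(r+1)} .$$

Drop this conditioning and continue the pointers indefinitely. If a gap begins at phase $v$, the nonzero member after it is missed whenever $g\eta\in(v,v+w]$. At least $\lfloor w/\eta\rfloor\ge w/(4p)$ values of $g$ qualify, each with probability at least $p(1-p)^{2/\eta}\ge pe^{-2/w}$. So each nonzero member is missed with probability at least $\mu$, given the earlier gaps. This proves the second assertion.

For the third, it suffices to exhibit one suitable arrangement of the gaps. Lay down zero members, and insert the next nonzero member after each zero member that receives two pointers. The phase there is at least $1-\eta\ge1-w$, so the inserted member is missed. If the nonzero members run out, none is selected. Otherwise $q'$ of them remain at the end, and the members already placed have received one pointer each on average. The remaining $q'$ pointers then lie in an interval of length at most $(1-w)q'$. Thus $q'-1\le(1-w)q'$, or $q'\le1/w$. □

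The next lemma shows that, apart from a factor independent of $r$, the cost of reaching the optimum stays bounded as mutation decreases.

**LEMMA 3.2:** *There is a constant $C_1$ such that if $r\ge C_1\ell$, then from any population $\mathsf U$ visits $A$ within $r+2$ generations with probability at least $u^{C_1\ell}e^{-C_1r}$.*

PROOF: Let $k_0$ be the least even integer not below $3/(w\delta)$, and let $k_{t+1}$ be the least even integer not below $(1+w\delta)k_t$. Then $k_{t+1}\le(1+2w\delta)k_t-1$. The first generation contains at least $k_0$ zero members with probability at least $u^{k_0\ell}$.

Suppose a population is not good and has at least $k_t$ zero members. Its mean fitness is at most $(1-2w\delta)f(0)$, so the number $Y$ of zero strings selected satisfies $\mathrm EY\ge k_{t+1}+1$. Since $Y\le r$, we have $k_{t+1}\le r$ and $\mathrm{Prob}\{Y\ge k_{t+1}\}\ge1/r$.

A specified even number $k$ of selected strings are paired among themselves with probability

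$$\binom{r/2}{k/2}\Big/\binom rk\ge\Big(\frac k{er}\Big)^k .$$

Their children escape mutation with probability at least $2^{-k}$. Hence the next generation has at least $k_{t+1}$ zero members with probability at least $r^{-1}(k_{t+1}/2er)^{k_{t+1}}$.

The $k_t$ grow geometrically, so a good population is reached after $O(\ln r)$ such steps, and in any case after at most $r$. Since $x\ln(2e/x)=O(\sqrt x)$ on $(0,1]$, the product of the probabilities is $e^{-O(r)}$. By Lemma 3.1, one more generation, free of mutation, leaves at most $\ell/w\le\delta r/2$ ones. This last step has probability at least $4^{-r}$. □

Now start $\mathsf U$ in $A$, and let $t^*$ be the first generation outside $B$. Until then, no one-bit is duplicated. Each is carried along by selection and crossover until its member is missed or it is flipped. Call a one *old* if it was present initially and *new* otherwise. Let $N_t$ count the new ones in generation $t$, and set

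$$\Gamma=r(r+1)^2,\qquad \gamma=\mu^3/2,\qquad \theta=c^{-1}\ln(1+\gamma).$$

Crossover can gather many ones into a single member, where they survive selection together. The following lemma controls this effect independently of $\ell$.

**LEMMA 3.3:** $\ \mathrm E[(1+\theta)^{N_t};\,t\le t^*]\le\Gamma^te^{\mu r}$.

PROOF: Give each set $S$ of new ones the weight $\theta^{|S|}$, so that the total weight is $(1+\theta)^{N_t}$. Let $J_t(n)$ be the expected weight, on the event $t\le t^*$, of the sets that occupy exactly $n$ members of generation $t$. Write $[\nu]_n=(\nu r)^n/n!$. It suffices to prove

$$J_t(n)\le\Gamma^t[\mu]_n\qquad(n\ge0).$$

This is clear for $t=0$. Assume it for $t$, and follow one generation on the event $t<t^*$. The factor $\Gamma^t$ is omitted below. Before mutation, no set occupies more than $\delta r$ strings.

*Selection.* By Lemma 3.1, the bound becomes $r(r+1)[\mu_1]_n$, where $\mu_1=(1-\mu)\mu$.

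*Pairing.* A set occupying $m+j$ strings occupies $m$ pairs only if $j$ pairs are formed among those strings. Any $j$ specified disjoint pairs are formed with probability at most $(2/r)^j$, since $2j\le r/2$. The expected weight of the sets occupying $m$ pairs is therefore at most $r(r+1)$ times

$$\sum_{j\le m}[\mu_1]_{m+j}\,\frac{(m+j)!}{(m-j)!\,j!\,2^j}\Big(\frac2r\Big)^j=[\mu_1(1+\mu_1)]_m\le[\mu_2]_m,$$

where $\mu_2=\mu-\mu^3$.

*Crossover.* A set occupying $n$ children occupied $m\le n$ pairs. Since $n\le\delta r\le\mu_2r$, we have $[\mu_2]_m\le[\mu_2]_n$. Summing over $m$ gives the bound $\Gamma[\mu_2]_n$.

*Mutation.* If child $i$ carries $d_i$ new ones, put $h_i=(1+\theta)^{d_i}-1$. The weight of the sets occupying $n$ children is the $n$th elementary symmetric polynomial of the $h_i$. Mutation acts independently on the children. Because $(1+u\theta)^\ell\le1+\gamma$, it replaces $h_i$ by a variable with mean at most $(1+\gamma)h_i+\gamma$. Expanding the polynomial gives the bound

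$$\Gamma\sum_{j\le n}[(1+\gamma)\mu_2]_j\,[\gamma]_{n-j}=\Gamma\,[(1+\gamma)\mu_2+\gamma]_n\le\Gamma[\mu]_n .\qquad\square$$

**LEMMA 3.4:** *Let $L=\ln(1/c)$ and $T=\lceil\ell L/\mu\rceil$. There are positive constants $c_0$ and $C$ such that the following holds when $c\le c_0$ and $r\ge C\ell\ln2\ell$. Started in $A$, algorithm $\mathsf U$ stays in $B$ for $T$ generations and ends in $A$, except with probability at most $c^{\delta r/10}$.*

PROOF: There are never more than $\delta r/2$ old ones. Failure therefore requires one of two events:

1. $N_t>\delta r/4$ for some $t\le\min\{T,t^*\}$.
2. $t^*>T$, and more than $\delta r/4$ old ones remain at time $T$.

For small $c$ we have $\theta\ge c^{-1/2}$. By Lemma 3.3 and Markov's inequality, the first event has probability at most $T\Gamma^Te^{r}e^{-\delta rL/8}$.

For the second, fix one of the at most $2^r$ sets of more than $\delta r/4$ old ones. In each generation it occupies at least $\delta r/(4\ell)$ members, all of which must be selected. By Lemma 3.1, the second event has probability at most

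$$2^r\Gamma^Te^{-\mu T\delta r/(4\ell)}\le2^r\Gamma^Te^{-\delta rL/4}.$$

The total is at most $(2\Gamma)^Te^re^{-\delta rL/8}$. Now $T\ln2\Gamma=O(L\ell\ln r)$ is at most $\delta rL/80$ when $C$ is large, and $r\le\delta rL/80$ when $c_0$ is small. □

In particular, the expected time to leave $B$ from $A$ is at least $(\ell u)^{-\delta r/10}$.

**THEOREM 3.5:** *Given $\sigma>1$ and $\delta>0$, there are positive constants $c_0$, $C$, $\kappa$ with the following property. For every $\ell$, every mask distribution, and every fitness function with gap $\sigma$ and optimum $z^*$, if $0<\ell u\le c_0$ and $r\ge C\ell\ln2\ell$, then the steady state of $\mathsf U$ satisfies*

$$\pi\{x:\ x_{z^*}<1-\delta\}\le(\ell u)^{\kappa r}.$$

PROOF: We may assume $\delta\le\mu/2$. Apply Lemma 2.2 with the estimates of Lemmas 3.2 and 3.4. For large $C$ and small $c_0$,

$$T_0/p\le(r+2)\exp\{C_1\ell(L+\ln\ell)+C_1r\}\le e^{\delta rL/40}.$$

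Taking $N=\lceil e^{\delta rL/20}\rceil$ gives $1-\pi(B)\le3e^{-\delta rL/40}\le c^{\delta r/50}$. □

The order of the mutation rate cannot be improved, since a child is optimal with probability at most $(1-u)^\ell$.

## 4. The Roulette Wheel

This section exhibits functions with a gap on which $\mathsf R_1$ and $\mathsf R_2$ lose the optimum. From here on, crossover is uniform.

Divide the positions into $k$ blocks of length $\ell/k$. Let $d_j(z)$ be the number of ones in block $j$, and call the block *complete* if $d_j(z)=0$. For $1<\sigma<2$, let

$$f(z)=\sigma^{\text{number of complete blocks of }z}.$$

This is a multiplicative version of the royal road functions of Mitchell, Forrest, and Holland (1992), and it has gap $\sigma$. In this section $k$, $\sigma$, and $c$ are fixed, $\ell$ is large, and constants do not depend on $\ell$ or $r$. Mutation will be regarded as replacing each bit, with probability $2u$, by a fair coin.

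**LEMMA 4.1:** *Let $0<a<1$, $0<\beta\le1$, and $c>0$. Let $Z_0=1,Z_1,\dots$ be a branching process in which each of two potential offspring is independently present with probability $1-a$. Put*

$$X=c\sum_{j\ge0}(\beta/2)^jZ_j,\qquad m=\mathrm EX=\frac c{1-\beta(1-a)} .$$

*Let $b$ be independent of $X$, equal to 0 with probability $a$ and to 1 otherwise. Then*

$$\mathrm{Prob}\{bX<m/2\}\le5a,\qquad \mathrm{Prob}\{X<\beta m/4\}\le25a^2 .$$

PROOF: Since $\mathrm E(2^{-j}Z_j)^2\le(1-a)^j$, the variance of $X$ is finite. Moreover, $X$ has the distribution of $c+(\beta/2)(bX+b'X')$, where the primes denote an independent copy. Hence $\mathrm{Var}\,X\le(\mathrm{Var}\,X+am^2)/2$, so $\mathrm{Var}\,X\le am^2$. Chebyshev's inequality gives the first bound. The event in the second requires both $bX$ and $b'X'$ to be below $m/2$. □

With the convention $0^0=1$, define the linear functions

$$g_{i,j}(x)=\sum_zx_z\big(1-(\beta/2)^i\big)^{d_j(z)} .$$

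In particular, $g_{0,j}(x)$ is the proportion of strings in which block $j$ is complete.

**LEMMA 4.2:** *Given $\varepsilon>0$, there are constants $I$, $\eta>0$, and $\gamma_0,\dots,\gamma_I\ge2\eta$, with $\gamma_0<\varepsilon$, such that the following holds for large $\ell$. Every $x$ in*

$$W=\{x\in\Lambda:\ g_{i,j}(x)\le\gamma_i\ \text{ for }0\le i\le I,\ 1\le j\le k\}$$

*satisfies $\bar f(x)\le2$, and $g_{i,j}(\mathcal G(x))\le\gamma_i-\eta$ for all such $i,j$.*

PROOF: Fix $j$ and write $g(x,t)=\sum_zx_z(1-t)^{d_j(z)}$ for $0\le t\le1$. At a position where two parents have $n$ ones between them, the child has a one with probability $u+\beta n/2$. The positions are independent given the parents, and

$$1-t(u+\beta n/2)\le(1-ut)(1-\beta t/2)^n.$$

Therefore

$$g(\mathcal M(x),t)\le e^{-ct/k}\,g(x,\beta t/2)^2. \tag{1}$$

Choose $a\in(0,1)$ so small that

$$25a^2+e^{-c/(4ka)}<\varepsilon',\qquad\text{where }\varepsilon'=\min\{\varepsilon,\ a/(k\sigma^k)\}.$$

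Define $\gamma_{I+1}=1$ and

$$\gamma_i=e^{-2^{-i}c/k}\big(a+(1-a)\gamma_{i+1}\big)^2+2\eta .$$

If $\eta=0$, then $\gamma_0=\mathrm E\exp\{-(c/k)\sum_{n\le I}2^{-n}Z_n\}$. By Lemma 4.1, with 1 and $c/k$ in place of $\beta$ and $c$, this is below $\varepsilon'$ for large $I$. Fix such an $I$, and then fix $\eta>0$ so small that $\gamma_0<\varepsilon'$ still holds.

For $x\in W$ we have $\bar f(x)\le1+k\sigma^k\gamma_0\le1+a$. Thus $\mathcal F(x)\ge(1-a)x$ componentwise, and $g(\mathcal F(x),t)\le a+(1-a)g(x,t)$. Apply (1) to $\mathcal F(x)$ with $t=(\beta/2)^i$. Since $\beta\to1$, the exponential factor is within $\eta$ of $e^{-2^{-i}c/k}$ for large $\ell$. The result is therefore at most $\gamma_i-\eta$. □

So leaving $W$ requires a fluctuation of fixed size. Entering it requires only an arbitrarily small one. The reason is that an intruding string has twice as many descendants in each generation (compare Baird, Barton, & Etheridge, 2003), while selection opposes it only by the factor $\sigma<2$. Let $z^j$ be the string whose ones are exactly the positions of block $j$.

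**LEMMA 4.3:** *Given $\xi>0$, there is a constant $T$ such that for large $\ell$ the following holds. If $x_{z^j}\ge\xi$ for every $j$, then $g_{i,j}(\mathcal G^T(x))\le\eta$ for all $i\le I$ and all $j$.*

PROOF: We use a weighted form of the derivation trees of Rabani, Rabinovich, and Sinclair (1998). Label the leaves of a binary tree of depth $T$ independently according to $x$, and label each other node with a mutated child of its two predecessors. Let $H$ be the product of the fitnesses of all nodes other than the root. By induction on $T$, the root has distribution $\mathcal G^T(x)$ when outcomes are weighted in proportion to $H$.

Fix $j$, the masks, and the mutation coins, and change the label of one leaf to $z^j$. Outside block $j$, no bit of any node changes from 0 to 1. Each of the $T$ nonroot nodes on the path from that leaf thus loses at most one complete block, and $H$ is multiplied by at least $\sigma^{-T}$. Summing over the $2^T$ leaves,

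$$\mathrm E[H;\text{ exactly one leaf is }z^j]\ge2^T\xi\,\sigma^{-T}\,\mathrm E[H;\text{ no leaf is }z^j].$$

Hence the weighted probability that no leaf is $z^j$ is at most $(\sigma/2)^T/\xi$.

Before weighting, the bits of the root are independent given the leaves. If some leaf is $z^j$, each bit in block $j$ is a one with probability at least $(\beta/2)^T$. Since $1\le H\le\sigma^{k2^{T+1}}$,

$$g_{i,j}(\mathcal G^T(x))\le\frac{(\sigma/2)^T}{\xi}+\sigma^{k2^{T+1}}\exp\{-(\beta/2)^{T+I}\ell/k\}.$$

Choose $T$ large, and then $\ell$ large. □

**THEOREM 4.4:** *Let $W$ be as in Lemma 4.2. There is a constant $C$ such that for large $\ell$ and $r\ge C\ell\ln\ell$, the steady states of $\mathsf R_1$ and $\mathsf R_2$ satisfy $1-\pi(W)\le e^{-\eta^2r/5}$.*

PROOF: Call the children kept from one mating a *family*. A generation consists of at least $r/2$ independent, identically distributed families. By Lemma 4.2 and Hoeffding's inequality, a step from $W$ leaves $W$ with probability at most $q=k(I+1)e^{-\eta^2r}$.

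Let $\xi\le1/(4k)$. From any population, the next contains every $z^j$ with probability at least $u^{k\ell}$. If a population contains at least $n$ copies of $z^j$, a given family begins with $z^j$ with probability at least $\frac12(n/\sigma^kr)^2$. Require this of $2n$ families for each $j$, successively for $n=1,2,4,\dots$ while $n<\xi r$. The hypothesis of Lemma 4.3 is then reached, and the negative logarithm of the probability is at most

$$k\ell\ln\frac1u+\sum_{n=2^t<\xi r}2kn\ln\frac{2\sigma^{2k}r^2}{n^2}\le k\ell\ln\frac1u+O(\sqrt\xi)\,r .$$

Choose $\xi$ and $C$ so that this is at most $\eta^2r/4$, and take $T$ from Lemma 4.3.

We claim that, starting from any $x$ and for fixed $t$ and $n$, the joint distribution of $n$ random draws from generation $t$ approaches that of $n$ independent samples from $\mathcal G^t(x)$. The convergence is in total variation as $r\to\infty$, uniformly in $x$ and $\ell$.

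The claim is trivial for $t=0$. If it holds for $t$, the case $n=2$ shows that population averages of bounded functions concentrate. This applies to $\bar f$, since $1\le f\le\sigma^k$. The distribution of $2n$ selected parents is obtained by weighting each of $2n$ random draws by $f/\bar f$, so it approaches that of independent samples from $\mathcal F(\mathcal G^t(x))$. Finally, $n$ draws from generation $t+1$ lie in distinct families except with probability $O(1/r)$. The claim follows.

Because $\gamma_i\ge2\eta$, the population is therefore in $W$ after $T$ further generations with probability at least $1/2$. Apply Lemma 2.2 with $A=B=W$, blocks of one step, $T_0=r+T$, $p=\frac12e^{-\eta^2r/4}$, and $N=\lceil e^{\eta^2r/2}\rceil$. □

## 5. Fixed Points for the Needle

The purpose of this section is to verify normality when $k=1$. Then $f$ is the *needle function*: $f(0)=\sigma=1+s$ with $0<s<1$, and $f=1$ elsewhere. Bistability on such landscapes is known from related models (Boerlijst, Bonhoeffer, & Nowak, 1996; Nilsson Jacobi & Nordahl, 2006). Vose's hypotheses call for a description of the dynamics on all of $\Lambda$.

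Put $y(x)=\ln(1+sx_0)$ and

$$\mathcal H_y(x)=\mathcal M\big(e^{-y}x+(1-e^{-y})\mathbf e_0\big),$$

so that $\mathcal G(x)=\mathcal H_{y(x)}(x)$.

Given a sequence $\mathbf y=(y_1,y_2,\dots)$ in $[0,\ln\sigma]$, construct a random string as follows. In an infinite binary tree, *reset* each node of depth $j\ge1$ independently with probability $1-e^{-y_j}$. Each bit position makes an independent walk from the root. At a reset node, the walk stops with value 0. At any other node it stops with probability $2u$, taking the value of a fair coin, and otherwise it moves at random to one of the two nodes above.

Let $\Psi(\mathbf y)$ be the distribution of the string, and let $P(\mathbf y)=\Psi(\mathbf y)_0$. Some walk reaches depth $n$ with probability at most $\ell\beta^n$. Therefore

$$\mathcal H_{y_1}\circ\cdots\circ\mathcal H_{y_n}(x)\to\Psi(\mathbf y)\quad\text{uniformly in }x. \tag{2}$$

Let $K_j$ be the probability that the string is nonzero and the walks of all its ones visit a common node of depth $j$. This is the event that resetting one further node of that depth would make the string zero. Differentiating with respect to each node's reset probability (Russo's formula) gives $\partial P/\partial y_j=K_j$. These events are nested, and the string can have a single one whose walk stops at any given depth. Hence

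$$\ell\beta^j\ge K_j>K_{j+1}>0 .$$

Define

$$\Phi(\mathbf y)=\ln(1+sP(\mathbf y)),\qquad D_j=\frac{\partial\Phi}{\partial y_j}=\frac{sK_j}{1+sP},\qquad \varphi(y)=\Phi(y,y,\dots).$$

The $D_j$ are positive and strictly decreasing. Their geometric bound justifies termwise differentiation, so $\varphi'=\sum_jD_j$. By (2), the fixed points of $\mathcal G$ are exactly the points $\Psi(y,y,\dots)$ with $\varphi(y)=y$.

**LEMMA 5.1:** *A fixed point of $\mathcal G$ with $\varphi'(y)\ne1$ has no eigenvalue of modulus 1. It is stable if and only if $\varphi'(y)<1$.*

PROOF: At the fixed point, $d\mathcal G=Q+v\lambda^T$, where $Q=d\mathcal H_y$, $v=\partial\mathcal H_y/\partial y$, and $\lambda^T$ is the differential of $y(x)$. As coordinates on $\Lambda$, use the probabilities that a string vanishes on $S$, for nonempty sets $S$ of positions. Then $Q$ is triangular with respect to inclusion, with diagonal entries $2(\beta/2)^{|S|}e^{-y}<1$.

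The chain rule gives $D_j=\lambda^TQ^{j-1}v$. Consequently, a number $\zeta$ with $|\zeta|\ge1$ is an eigenvalue of $d\mathcal G$ if and only if

$$1=\lambda^T(\zeta-Q)^{-1}v=\sum_jD_j\zeta^{-j}.$$

There is no such $\zeta$ if $\varphi'<1$, and there is a real $\zeta>1$ if $\varphi'>1$.

If $|\zeta|=1$, multiply by $\zeta-1$ and sum by parts, as in the Eneström–Kakeya theorem:

$$\zeta-1=\sum_j(D_j-D_{j+1})(1-\zeta^{-j}).$$

The right side has nonnegative real part. This forces $\zeta=1$, and hence $\varphi'=1$. □

**LEMMA 5.2:** *If $c$ is sufficiently small, and $\ell$ is sufficiently large given $c$, then $\mathcal G$ has exactly three fixed points, and $\varphi'\ne1$ at each. Two of them, $\omega_0$ and $\omega_1$, are stable. The proportion of the optimum is below $c^2/400$ at $\omega_0$, lies in $[c^2/400,\,1/2)$ at the unstable point, and is at least $1-c/(1-\sigma^{-1/2})$ at $\omega_1$.*

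PROOF: Let $y>0$ and $a=1-e^{-y}$, and take $X$ and $m$ from Lemma 4.1. Here $Z_j$ counts the nodes of depth $j$ with no reset on their path from the root. Given the resets, the bits are independent, and each is a one with probability $X/\ell$. Thus

$$P=\mathrm E(1-X/\ell)^\ell,\qquad c/m-2u\le a\le c/m .$$

At a fixed point, $a=sP/(1+sP)$, so

$$sP/2\le a\le P,\qquad \varphi'=\frac aP\sum_jK_j .$$

Take $\ell>3200$, so that $\beta\ge4/5$. If $m>800$, then $a\le1/50$, and Lemma 4.1 gives $a\le P\le25a^2+e^{-m/5}$. It follows that

$$a\le2e^{-m/5}\qquad(m>800). \tag{3}$$

There are three cases for a fixed point.

*Case 1: $m\le800$.* Jensen's inequality gives $P\ge4^{-800}$, so $a\ge a_0=s4^{-800}/2$. The expected number of ones whose walks reach depth $j$ is $m\beta^j(1-a)^j$, and this bounds $K_j$. Hence $\varphi'\le m/a\le c/a_0^2<1$ for small $c$.

*Case 2: $800<m\le\ell/4$.* Here $a\ge c/(2m)$. Write $X_j=c(\beta/2)^jZ_j\le c$. Given the resets, the probability that the string has a single one, whose walk stops at depth $j$, is $X_j(1-X/\ell)^{\ell-1}$. That event contributes to $K_1,\dots,K_j$, so

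$$\sum_jK_j\ge\mathrm E\Big[(1-X/\ell)^\ell\sum_jjX_j\Big].$$

The terms with $j<X/(2c)$ contribute at most $X/2+c$ to $X$. So when $X\ge m/5$,

$$\sum_jjX_j\ge\frac{X}{2c}\Big(\frac X2-c\Big)\ge\frac{X^2}{8c}\ge\frac{m^2}{200c}.$$

The event $X\ge m/5$ contributes at least $P-25a^2\ge P/2$ to $P$. Therefore

$$\varphi'\ge\frac{am^2}{400c}\ge\frac m{800}>1 .$$

Moreover, (3) gives $c/(2m)\le100/m^2$. Thus $m\le200/c$ and $P\ge a\ge c^2/400$. Also $P\le2a/s\le c/(400s)<1/2$.

*Case 3: $m>\ell/4$.* The event defining $K_1$ requires that one of the two nodes of depth 1 supply no ones. By Lemma 4.1 and (3),

$$K_1\le2\,\mathrm Ee^{-\beta bX/2}\le2(5a+e^{-m/5})\le22e^{-\ell/20}.$$

Since $K_j\le\sqrt{K_1\ell\beta^j}$, we obtain $\varphi'\le\sqrt{\ell K_1}/u<1$ for large $\ell$.

Thus $\varphi'\neq1$ at every fixed point, and the sign of $\varphi'-1$ alternates between consecutive fixed points. Because $m$ decreases with $y$, the three cases occupy consecutive intervals of $y$. Each therefore contains at most one fixed point.

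For every $y$ we have $P\ge1-m\ge1-c/a$. For small $c$ this gives $\varphi(y)>y$ at $y=\frac12\ln\sigma$, while $\varphi(\ln\sigma)<\ln\sigma$. The fixed point between these values has $m\le c/(1-\sigma^{-1/2})$. It falls under Case 1 and is $\omega_1$.

Next take $W$ from Lemma 4.2 with $\varepsilon=c^2/400$. It is compact, convex, and invariant, and for large $\ell$ it contains the vertex at the all-ones string. By Brouwer's theorem it contains a fixed point $\omega_0$, which must fall under Case 3. Alternation supplies the unstable point between the two. □

**THEOREM 5.3:** *Under the hypotheses of Lemma 5.2, $\mathcal G$ is normal.*

PROOF: A point is *chain recurrent* if it can return to itself by iteration of $\mathcal G$ with arbitrarily small errors at each step. Such points fall into classes of mutually reachable points. Each class $\mathcal C$ is compact and satisfies $\mathcal G(\mathcal C)=\mathcal C$, and the limit set of any orbit lies in one class.

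By Conley's theorem, a continuous self-map of a compact metric space admits a continuous function that it strictly increases at every point that is not chain recurrent (Conley, 1978; see Hurley, 1998, for noninvertible maps). In view of Lemmas 5.1 and 5.2, it suffices to show that each class is a single fixed point.

Let $x$ maximize $y(x)$ over $\mathcal C$. Extend it to an orbit $(x^t)_{t\in\mathbb Z}$ in $\mathcal C$ with $x^0=x$, and put $y_t=y(x^t)$. By (2),

$$x^t=\Psi(y_{t-1},y_{t-2},\dots),\qquad y_t=\Phi(y_{t-1},y_{t-2},\dots).$$

Let $\bar D_j$ be the average of $D_j$ along the segment joining the arguments for $t=0$ and $t=1$. Then

$$y_1-y_0=\sum_{j\ge1}\bar D_j\,(y_{1-j}-y_{-j})=\sum_{j\ge1}(\bar D_j-\bar D_{j+1})(y_0-y_{-j}).$$

The left side is nonpositive. On the right, the first factors are positive and the second are nonnegative. So $y_{-j}=y_0$ for all $j$, and $x$ is a fixed point. The same argument applies to a minimizer.

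If $y$ is constant on $\mathcal C$, the class is therefore a single fixed point. Otherwise it contains two fixed points, one of which is stable by Lemma 5.2. This is impossible, because a stable fixed point is a class by itself. □

## 6. The Steady States Compared

This section combines the preceding results. The first theorem shows that no margin in Vose's criterion, measured either by cost or by volume, makes its conclusion valid for $\mathsf U$.

**THEOREM 6.1:** *Let $1<\sigma<2$ and $0<\varepsilon<1/2$. For every sufficiently small $c>0$, and every $\ell$ sufficiently large given $c$, the needle function with uniform crossover and mutation rate $c/\ell$ has the following properties.*

1. *$\mathcal G$ is normal and has exactly two stable fixed points. The proportion of the optimum is less than $\varepsilon$ at $\omega_0$ and greater than $1-\varepsilon$ at $\omega_1$.*
2. *The basin of $\omega_0$ contains the center of $\Lambda$ and at least a fraction $1-\varepsilon$ of its volume.*
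3. *$\rho_{\omega_1,\omega_0}<\varepsilon\,\rho_{\omega_0,\omega_1}$. In particular, the minimum cost tributary is unique and is rooted at $\omega_0$.*
4. *As $r\to\infty$, the steady states of $\mathsf R_1$ and $\mathsf R_2$ converge to point mass at $\omega_0$, while that of $\mathsf U$ converges to point mass at $\omega_1$.*

PROOF: The first assertion is Lemma 5.2 together with Theorem 5.3. Let $W$ be the set used in the proof of Lemma 5.2. It is closed and invariant, and its only fixed point is $\omega_0$, so it lies in the basin of $\omega_0$.

At the center of $\Lambda$, the value of $g_{i,1}$ is $(1-\frac12(\beta/2)^i)^\ell$, which tends to 0. By linearity, this is also the average of $g_{i,1}$ over $\Lambda$. Markov's inequality now gives the second assertion.

A path from $\omega_0$ to $\omega_1$ contains a step from some $x\in W$ to some $x'\notin W$. By Lemma 4.2, the total variation distance between $x'$ and $\mathcal G(x)$ is at least $\eta$. Pinsker's inequality gives

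$$\rho_{\omega_0,\omega_1}\ge2\eta^2,$$

a bound independent of $\ell$.

For the reverse direction, let $z$ be the all-ones string. Given $0<\xi<1$ and $n$, put $\xi_t=2^{t-n}\xi$, $x^0=\omega_1$, and

$$x^{t+1}=(1-\xi_t)\,\mathcal G(x^t)+\xi_t\mathbf e_z\qquad(0\le t\le n).$$

By convexity, step $t$ costs at most $-\xi_t\ln\mathcal G(x^t)_z$. We have $\mathcal G(x^0)_z\ge u^\ell$, and $\mathcal G(x^t)_z\ge\frac12(\xi_{t-1}/\sigma)^2$ for $t\ge1$. The total cost is thus at most

$$2^{-n}\xi\,\ell\ln(1/u)+O(\sqrt\xi),$$

where the implied constant is independent of $\ell$ and $n$.

By Lemma 4.3, for large $\ell$ the orbit of $x^{n+1}$ enters $W$ and converges to $\omega_0$. Following that orbit costs nothing, and a final step to $\omega_0$ costs arbitrarily little. Letting $n\to\infty$ gives $\rho_{\omega_1,\omega_0}=O(\sqrt\xi)$. Choosing $\xi$ small proves the third assertion.

Finally, all limits of the steady states are supported on fixed points. For $\mathsf R_1$ and $\mathsf R_2$ they are supported on $W$, by Theorem 4.4. For $\mathsf U$ they are supported on $\{x:x_0\ge1/2\}$, by Theorem 3.5. The only fixed points in these sets are $\omega_0$ and $\omega_1$, respectively. □

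The second theorem shows that the discrepancy in fitness is unbounded, and that it appears at moderate population sizes.

**THEOREM 6.2:** *For every $\varepsilon>0$ there are constants $k$, $c$, $C$, and $\ell_0$ with the following property. Let $\ell\ge\ell_0$ be a multiple of $k$, and let $f$ be the function of Section 4 with $\sigma=3/2$. Use uniform crossover, mutation rate $c/\ell$, and any even $r\ge C\ell\ln\ell$. Then the expected mean fitness in the steady state is at least $(1-\varepsilon)\max f$ for $\mathsf U$, and at most $\varepsilon\max f$ for both $\mathsf R_1$ and $\mathsf R_2$.*

PROOF: Choose $k$ so that $2\sigma^{-k}<\varepsilon/2$. Take $c$ from Theorem 3.5 with $\delta=\varepsilon/2$. Under $\mathsf U$, the mean fitness is then at least $(1-\varepsilon/2)\sigma^k$, except with probability exponentially small in $r$. Under $\mathsf R_1$ and $\mathsf R_2$, it is at most 2 except with exponentially small probability, by Lemma 4.2 and Theorem 4.4. For large $\ell_0$, both exceptional probabilities are below $\varepsilon/2$. □

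## 7. Conclusion

Three versions of the simple genetic algorithm have been compared. They share their heuristic, and hence their fixed points, basins, and fixed point graph. Their long-term behavior is nevertheless different.

- With independent children, and under Vose's hypotheses, a large population settles at the root of the minimum cost tributary.
- With universal sampling and both children kept, given a fitness gap and sufficiently small mutation, a large population settles near the global optimum, wherever that root may be.

The independence assumed in Vose's framework is therefore essential. No rule that uses only $\mathcal G$ can locate the steady state of both algorithms, even when $\mathcal G$ is normal and has just two stable fixed points.

Two cases are left open: universal sampling with only one child kept, and fitness functions with several global optima.

## References

Baird, S. J. E., Barton, N. H., & Etheridge, A. M. (2003). The distribution of surviving blocks of an ancestral genome. *Theoretical Population Biology*, *64*, 451–471.

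Baker, J. E. (1987). Reducing bias and inefficiency in the selection algorithm. *Proceedings of the Second International Conference on Genetic Algorithms*, 14–21.

Boerlijst, M. C., Bonhoeffer, S., & Nowak, M. A. (1996). Viral quasi-species and recombination. *Proceedings of the Royal Society of London B*, *263*, 1577–1584.

Cerf, R. (1998). Asymptotic convergence of genetic algorithms. *Advances in Applied Probability*, *30*, 521–550.

Cerf, R. (2014). The quasispecies regime for the simple genetic algorithm with ranking selection. arXiv:1403.5427.

Cerf, R. (2015). The quasispecies regime for the simple genetic algorithm with roulette-wheel selection. arXiv:1506.09081.

Conley, C. (1978). *Isolated invariant sets and the Morse index.* Providence, RI: American Mathematical Society.

de Silva, U. C., & Suzuki, J. (2005). On the stationary distribution of GAs with fixed crossover probability. *Proceedings of the Genetic and Evolutionary Computation Conference (GECCO 2005)*.

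Ellison, G. (2000). Basins of attraction, long-run stochastic stability, and the speed of step-by-step evolution. *Review of Economic Studies*, *67*, 17–45.

Gerber, M., Chopin, N., & Whiteley, N. (2019). Negative association, ordering and convergence of resampling methods. *Annals of Statistics*, *47*, 2236–2260.

Hurley, M. (1998). Lyapunov functions and attractors in arbitrary metric spaces. *Proceedings of the American Mathematical Society*, *126*, 245–256.

Mitchell, M., Forrest, S., & Holland, J. H. (1992). The royal road for genetic algorithms: Fitness landscapes and GA performance. *Proceedings of the First European Conference on Artificial Life*, 245–254.

Nilsson Jacobi, M., & Nordahl, M. (2006). Quasispecies and recombination. *Theoretical Population Biology*, *70*, 479–485.

Nix, A., & Vose, M. D. (1992). Modeling genetic algorithms with Markov chains. *Annals of Mathematics and Artificial Intelligence*, *5*, 79–88.

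Rabani, Y., Rabinovich, Y., & Sinclair, A. (1998). A computational view of population genetics. *Random Structures and Algorithms*, *12*, 313–334.

Rogers, A., & Prügel-Bennett, A. (1999). Genetic drift in genetic algorithm selection schemes. *IEEE Transactions on Evolutionary Computation*, *3*, 298–303.

Vose, M. D. (1995). Modeling simple genetic algorithms. *Evolutionary Computation*, *3*(4), 453–472.

## Appendix

This section proves Lemma 2.1. The shuffle matters here, since for a fixed order the sampling error need not vanish (Gerber, Chopin, & Whiteley, 2019).

PROOF OF LEMMA 2.1: For $\mathsf R_1$ and $\mathsf R_2$, the families are independent and the mean squared error is $O(1/r)$.

For $\mathsf U$, let $x'$ be the vector of proportions of the selected strings. The parents in any two distinct pairs are within $O(1/r)$, in total variation, of four independent samples from $x'$. Hence $\mathrm E\|\tau(x)-\mathcal M(x')\|^2=O(1/r)$. Since $\mathcal M$ is Lipschitz and $\mathrm Ex'=\mathcal F(x)$, it remains to show that $\mathrm{Var}(rx'_z)=o(r^2)$ uniformly in $x$.

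Let $l_1,\dots,l_r$ be the lengths in shuffled order, and let $I_j$ indicate that the $j$th member is $z$. For an integer $n\ne0$, put

$$\chi_j=e^{-2\pi\sqrt{-1}\,nl_j},\qquad \zeta_j=\chi_1\cdots\chi_j,\qquad\zeta_0=1,$$

where $\pi$ is now the circle constant. Parseval's identity in the variable $V$ gives

$$\mathrm{Var}(rx'_z)=\sum_{n\ne0}\frac1{(2\pi n)^2}\,\mathrm E\Big|\sum_j\zeta_{j-1}I_j(\chi_j-1)\Big|^2. \tag{4}$$

Let $h$ be any function of a member with $|h|\le2$, let $\bar h$ be its population average, and let $\bar h_j$ be its average over members $j,\dots,r$. The terms $\zeta_{j-1}(h_j-\bar h_j)$ are martingale differences, and $\|\bar h_j-\bar h\|_2\le2/\sqrt{r-j+1}$. Therefore

$$\Big\|\sum_j\zeta_{j-1}h_j-\bar hZ\Big\|_2\le6\sqrt r,\qquad\text{where } Z=\sum_j\zeta_{j-1}. \tag{5}$$

Let $m$ and $m'$ be the population averages of $\chi-1$ and $I(\chi-1)$. For $h=\chi-1$, the first sum in (5) telescopes to $\zeta_r-\zeta_0=0$, so $\|mZ\|_2\le6\sqrt r$. The average of $|\chi-1|^2$ is $-2\,\mathrm{Re}\,m$, so $|m'|^2\le2|m|$. Since $|Z|\le r$,

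$$\mathrm E|m'Z|^2\le2r\,\mathrm E|mZ|\le12r^{3/2}.$$

Applying (5) with $h=I(\chi-1)$ now bounds each expectation in (4) by $O(r^{3/2})$, uniformly in $n$ and $x$. □
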